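# MAP Inference Stays Hard When the Lifted LP Is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional Weisfeiler-Lehman algorithm ($k$-WL) compresses Sherali-Adams relaxations of MAP inference to one variable per color. We show that, for every fixed $k\ge2$, a model can compress extremely well and still be hard. Exact MAP inference is NP-hard for Ising models with a bounded number of $k$-WL colors. Approximating weighted Max-Cut within $16/17+\varepsilon$ is NP-hard with polylogarithmically many colors. Assuming the Exponential Time Hypothesis, it is impossible in polynomial time even with a bounded number of colors. Without any assumption, there are $n$-vertex instances with a bounded number of colors on which $(\log n)^\alpha$ levels of the hierarchy do not beat this ratio. The constants depend on $k$, $\varepsilon$ and $\alpha$, but not on $n$. The main tool is a gap-preserving reduction that hides both the predicates and the wiring of a constraint system from $k$-WL.

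## 1 Introduction

Lifted inference replaces a large graphical model by a small description of its symmetries. For linear programming (LP) relaxations of MAP inference there are two ways to do so. One merges variables in a common orbit of the automorphism group [3]. The other merges variables that color refinement cannot tell apart [2]. Mladenov, Globerson and Kersting [1], building on [4], carried the second approach through the Sherali-Adams hierarchy: level $\ell$ needs only one variable for each color of $(\ell+1)$-WL. These *fractional* symmetries are at least as coarse as orbits, and for fixed $\ell$ they can be found in polynomial time.

A broader aim of [1] is to understand how symmetry affects the complexity of inference. This raises a basic question. If $k$-WL finds very few colors, is MAP inference itself easy, at least approximately?

There are reasons to hope so. Exchangeability can make inference tractable [5]. Structures with boundedly many orbits on 4-tuples form finitely many families, whose members are specified by a few dimensions [6]. Fractional symmetry is also restrictive. A bounded number of 2-WL colors bounds the number of eigenvalues and the diameter of every component. If 5-WL does not refine its initial coloring of a graph without edge colors, then its colors are orbits [7, 8].

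Known lower bounds do not settle the question. Cai, Fürer and Immerman [9] construct non-isomorphic graphs that $k$-WL cannot distinguish, and such graphs can even be rigid and strongly regular [10]. Closest to our work, Atserias and Dawar [11] construct indistinguishable instances whose optima are far apart. They do not bound the number of colors, and indistinguishability only limits algorithms that respect $k$-WL equivalence. Universal factor graphs [12, 13] fix the wiring of hard instances, without making that wiring symmetric. Hardness from binary evidence [14] uses evidence that destroys symmetry. Finally, taking many disjoint copies of a hard instance gives NP-hardness with $n^\delta$ colors, and hardness under the Exponential Time Hypothesis (ETH) with polylogarithmically many. It gives nothing for a bounded number.

We answer the question negatively, for every fixed $k\ge2$ and $\varepsilon>0$.

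| Number of $k$-WL colors | Result | Assumption |
|---|---|---|
| Bounded | Exact MAP is NP-hard | None |
| Polylogarithmic | Approximating weighted Max-Cut within $16/17+\varepsilon$ is NP-hard | None |
| Bounded | No such approximation runs in time $2^{O((\log n)^\alpha)}$ | ETH |
| Bounded | Level $(\log n)^\alpha$ of the hierarchy does not beat this ratio | None |

In the last two rows $\alpha$ is any constant, and the bound on the colors depends on it. The ratio $16/17$ is the one Håstad [15] proved for unrestricted instances. For general Ising models it can be replaced by any positive constant.

The difficulty is that a hard instance has irregular wiring, which $k$-WL normally detects. We store the variables in the table of a multilinear form, where none of them is singled out. Each constraint reads its inputs at addresses hidden in Cai-Fürer-Immerman gadgets. To $k$-WL all addresses look like zero, so the table appears to have the full symmetry of a vector space. Each read is spread uniformly over the table, which preserves the gap.

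The decoding argument draws on self-correction and smooth codes [16, 17], and our use of a subexponential reduction follows [18]. All the results are worst-case statements with very large constants.

## 2 Background

We fix notation and state the standard results used in the reductions.

### 2.1 MAP Inference and its Relaxations

An Ising model on a graph $G=(V,E)$ with $n=|V|$ has rational parameters $\theta$ and value

$$\mathrm{MAP}(G)=\max_{x\in\{0,1\}^V}\ \sum_{ij\in E}\theta_{ij}x_ix_j+\sum_i\theta_ix_i .$$

As in [1], the parameters serve as edge and vertex colors. Max-Cut with weights $w_{ij}\ge0$ is the case $\theta_{ij}=-2w_{ij}$, $\theta_i=\sum_jw_{ij}$. To approximate within $\rho<1$ is to return a number between $\rho\,\mathrm{MAP}(G)$ and $\mathrm{MAP}(G)$.

Let $\mathrm{LP}_\ell(G)$ be the value of the level-$\ell$ Sherali-Adams relaxation. Mutually consistent distributions on all sets of at most $\ell+1$ variables give a feasible point. Its objective is the sum of the expectations of the terms above.

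We use ETH in the form that 3SAT on $v$ variables cannot be decided in time $2^{o(v)}$.

### 2.2 Colors, Orbits and Pebbles

Write $N_k(G)$ for the number of colors that $k$-WL assigns to $k$-tuples. Write $\mathrm{orb}_j(G)$ for the number of automorphism orbits on $j$-tuples. For fixed $k$, the lifted $k$-local LPs of [1] have $O(N_k(G))$ variables.

The *bijective game* on colored graphs $G,H$ uses $K$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection $h:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $h(v)$. We write $G\equiv_KH$ if Duplicator can keep the pebbled correspondence a partial isomorphism forever.

For $k\ge2$, $G\equiv_{k+1}H$ holds exactly when $k$-WL produces the same colors, with the same multiplicities, on both graphs [9, 19]. Colors are unions of orbits, so

$$G\equiv_{k+1}H\quad\Longrightarrow\quad N_k(G)=N_k(H)\le\mathrm{orb}_k(H).\tag{1}$$

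### 2.3 Projection Games and Local Reductions

A *projection game* $\Lambda$ is a bipartite graph with a nonempty finite label set at each vertex. Each edge $e$ has a probability $p_e$ and a map from the labels of its left end to those of its right end. A labeling satisfies $e$ if it agrees with this map. The value $\mathrm{val}(\Lambda)$ is the largest total probability of satisfied edges. We color a vertex by its side and label set. We color an edge by its probability, its map and the colors of its ends.

The product $\Lambda^R$ has $R$-tuples from one side as vertices and $R$-tuples of edges as edges, with product probabilities and coordinatewise labels. Clearly $\mathrm{val}(\Lambda)=1$ implies $\mathrm{val}(\Lambda^R)=1$. Raz [20] proved that for all $\gamma,\delta>0$ and every bound on the label sets, there is an $R$ such that $\mathrm{val}(\Lambda)\le1-\gamma$ implies $\mathrm{val}(\Lambda^R)\le\delta$.

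**Definition 1.** *A* local reduction *turns a game into a colored graph by a rule that may depend on the number of game edges of each color. Given these numbers:*

**(A)** *Output vertices are pairs (anchor, tag). An anchor is a game vertex, a game edge, or empty. Its set of tags depends only on its color, and has size bounded in terms of the label sets.*

**(B)** *The colors of output vertices, and the presence and colors of output edges, depend only on the tags and on the following data about the game vertices in the anchors: their colors, the equalities and colored edges among them, and the number of edges of each color at each of them.*

We use two known local reductions.

**Reduction to Ising models [21].** Take a vertex $(e,\sigma)$ with parameter $p_e$ for each edge $e$ and each label $\sigma$ of its left end. This vertex proposes a label for both ends of $e$. Join two vertices with parameter $-2$ if they propose different labels for the same game vertex. An optimal assignment selects no joined pair, so the MAP value equals $\mathrm{val}(\Lambda)$.

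**Reduction to Max-Cut [15, 22].** Håstad's three-query test, followed by the gadgets of Trevisan et al., gives the following for every $\varepsilon>0$.

The output has a root, a cloud of vertices for each game vertex, and private vertices for each game edge. Its weights are $\sum_ep_eW_e$, where $W_e$ is a nonnegatively weighted graph on the root, the two clouds of $e$ and the private vertices of $e$. This graph and a number $\tau_e>0$ are determined by the label sets and map of $e$, and by one global bit. The bit says whether all variables are complemented before the gadgets are applied, and it depends only on the number of edges of each color. Put $\tau=\sum_ep_e\tau_e$.

- Each output vertex can be assigned a side, as a function of the labels of its anchor, so that $W_e$ has cut weight at least $\tau_e$ whenever $e$ is satisfied.
- There is $\delta=\delta(\varepsilon)>0$ such that $\mathrm{val}(\Lambda)\le\delta$ implies that every cut has weight at most $(16/17+\varepsilon)\tau$.

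That such reductions respect counting logic is a theme of [11]. We need a version in which the number of pebbles does not depend on $R$.

**Lemma 1.** **(A)** *If $\Lambda\equiv_K\Lambda'$, then $\Lambda^R\equiv_K\Lambda'^R$. Moreover, $\mathrm{orb}_j(\Lambda^R)\le\mathrm{orb}_{jR}(\Lambda)$.*

**(B)** *Let a local reduction send $\Lambda,\Lambda'$ to $G,G'$. If $\Lambda\equiv_{2K}\Lambda'$, then $G\equiv_KG'$. Moreover, $\mathrm{orb}_j(G)\le C\,\mathrm{orb}_{2j}(\Lambda)$, where $C$ depends only on $j$ and the bound on the tag sets.*

*Proof.* Given in Appendix (A). □

## 3 Hard Models with Few Colors

We first show how to hide a constraint system from the bijective game. We then construct hard systems whose remaining visible structure is highly symmetric.

### 3.1 Hiding Predicates and Wiring

**Definition 2.** *A* layout *$L$ of arity $d$ consists of a set $\mathcal B$ of blocks, a set $\mathcal C$ of bundles, and maps $\beta_1,\dots,\beta_d:\mathcal C\to\mathcal B$. Its automorphisms are the pairs of permutations of $\mathcal B$ and $\mathcal C$ that commute with these maps. We put $|L|=|\mathcal B|+|\mathcal C|$ and let $\mathrm{orb}_j(L)$ count orbits on $j$-tuples from $\mathcal B\sqcup\mathcal C$.*

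**Definition 3.** *A* block instance *$\Phi$ of width $s$ on $L$ has Boolean variables $x_{b,v}$ for $b\in\mathcal B$ and $v\in[s]$. It has one constraint for each $\omega=(c,l)\in\mathcal C\times[s]$, of the form*

$$P_\omega\big(x_{\beta_1(c),v(\omega,1)},\dots,x_{\beta_d(c),v(\omega,d)}\big)=1 .$$

*The predicates $P_\omega:\{0,1\}^d\to\{0,1\}$ and addresses $v(\omega,\pi)\in[s]$ are arbitrary. The least fraction of violated constraints is $\mathrm{unsat}(\Phi)$.*

A shorter list of constraints can be repeated cyclically to fill a bundle. This reduces the violated fraction by a factor of at most two.

**The gadget.** Fix $K\ge2$ and put $D=K+1$. Let $W$ be a finite vector space over $\mathbb F_2$. The gadget takes a table $(f(w))_{w\in W}$ of variables or constants, an output variable $y$, and a *secret* $a\in W$.

Set $(y_1,a_1)=(y,a)$ and $(y_i,a_i)=(0,0)$ for $2\le i\le D$. Introduce private variables $z_{ij}(w)$ for distinct $i,j\in[D]$ and $w\in W$. Impose the following equations over $\mathbb F_2$:

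$$z_{ij}(w)+z_{ji}(w')=f(w+w')\qquad\text{for }i<j\text{ and }w,w'\in W,\tag{2}$$

$$\sum_{j\ne i}z_{ij}(w_j)=y_i\qquad\text{for }i\in[D]\text{ and all }(w_j)_{j\ne i}\text{ with }\sum_{j\ne i}w_j=a_i.\tag{3}$$

There is one *family* of link equations (2) for each pair $i<j$, and one family of node equations (3) for each $i$. For linear $f$, the equations are solvable exactly when $y=f(a)$. However, $K$ pebbles cannot detect $a$.

Algorithm 1 uses $T$ layers of gadgets to evaluate a $T$-linear form at a hidden address, one argument at a time.

---

**Algorithm 1: Hiding a block instance $\Phi$**

1. Put $U=\mathbb F_2^\mu$ with $\mu=\lceil s^{1/T}\rceil$. Give each $v\in[s]$ its own tuple $(a^1(v),\dots,a^T(v))$ of standard basis vectors.
2. For each block $b$, create a table $F_b$ of Boolean variables indexed by $U^T$.
3. For each $\omega=(c,l)$ and $\pi\in[d]$, let $F^0_{\omega\pi}=F_{\beta_\pi(c)}$. For $t=1,\dots,T$, create a table $F^t_{\omega\pi}$ indexed by $U^{T-t}$. For each $u\in U^{T-t}$, add a gadget with $W=U$, table $F^{t-1}_{\omega\pi}(\cdot,u)$, output $F^t_{\omega\pi}(u)$ and secret $a^t(v(\omega,\pi))$.
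4. For each $\omega$ and $\xi\in\{0,1\}^d$, create a variable $y_{\omega\xi}$. Add a gadget with $W=\mathbb F_2$, the table of constants $f(w)=w$, output $y_{\omega\xi}$ and secret $P_\omega(\xi)$.
5. For each $\omega$, add a *check* on the $d+2^d$ variables $F^T_{\omega\pi}$ and $y_{\omega\xi}$. It requires $y_{\omega\xi}=1$ for $\xi=(F^T_{\omega1},\dots,F^T_{\omega d})$.
6. Return the resulting constraint system $\Psi$.

---

The *kind* of an equation is its family, together with $(\pi,t)$ in step 3 or $\xi$ in step 4. The checks form one more kind. We weight $\Psi$ by choosing a uniform kind and then a uniform constraint of that kind.

The game $\Lambda(\Phi)$ has the constraints of $\Psi$ on the left, labeled by their satisfying assignments, and the variables on the right. An edge is drawn by choosing a constraint according to its weight and then one of its variables uniformly. Its map reads off that variable.

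**Theorem 1.** *Fix $K\ge2$, $d$ and $T$. There are constants $C,C_1,C_2,\dots$ such that the following holds for every block instance $\Phi$ of width $s$ on a layout $L$ of arity $d$. The game $\Lambda(\Phi)$ has label sets of size at most $C$ and is computable in time $(|L|\,2^{s^{1/T}})^C$. Furthermore:*

**(A)** *If $\Phi$ is satisfiable, then $\mathrm{val}(\Lambda(\Phi))=1$. In all cases, $\mathrm{val}(\Lambda(\Phi))\le1-\mathrm{unsat}(\Phi)/C$.*

**(B)** *There is a game $\Lambda_0$, depending only on $L$ and $s$, with $\Lambda(\Phi)\equiv_K\Lambda_0$ and $\mathrm{orb}_j(\Lambda_0)\le C_j\,\mathrm{orb}_j(L)$ for all $j$.*

*Proof.* Given in Appendix (B). □

The width $s$ affects neither the loss in the gap nor the number of orbits. Only the layout remains visible.

### 3.2 A Symmetric Layout for NP

The reduction runs in polynomial time when $s\le(\log|L|)^T$. For NP-hardness we therefore need polylogarithmic blocks on a layout with few orbits. The algebraic proof systems behind the PCP theorem provide these, once their queries are arranged to be invariant under a linear group.

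**Theorem 2.** *There are constants $d,T$ and $\gamma>0$ and a polynomial-time algorithm with the following property. For all large $m$, it maps each graph $H$ on $m$ vertices to a block instance $\Phi_H$ of arity $d$ such that:*

**(A)** *If $H$ is 3-colorable, then $\Phi_H$ is satisfiable. Otherwise $\mathrm{unsat}(\Phi_H)\ge\gamma$.*

**(B)** *The layout $L_m$ and the width depend only on $m$. There are at least $m$ bundles, the width is at most $(\log m)^T$, and $\mathrm{orb}_j(L_m)\le(\log m)^{O(j^2)}$.*

*Proof.* Given in Appendix (C). □

### 3.3 Consequences for MAP Inference

**Theorem 3.** *Fix $k\ge2$ and $0<\varepsilon<1/17$.*

**(A)** *There is an $r$ such that computing $\mathrm{MAP}(G)$ is NP-hard for Ising models with $N_k(G)\le r$.*

**(B)** *For every $\alpha\ge1$ there is an $r$ such that, under ETH, no algorithm running in time $2^{O((\log n)^\alpha)}$ approximates weighted Max-Cut within $16/17+\varepsilon$ on all instances with $N_k(G)\le r$.*

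**(C)** *There is a $C$ such that this approximation problem is NP-hard on instances with $N_k(G)\le(\log n)^C$.*

*For general Ising models, (B) and (C) hold with ratio $\varepsilon$. In each reduction, all inputs of a given size produce models that $k$-WL cannot distinguish.*

*Proof.* Put $K=2k+2$. Suppose that $\Phi$ is either satisfiable or has $\mathrm{unsat}(\Phi)\ge\gamma$, for a constant $\gamma>0$. Apply Theorem 1, take the $R$-fold product, and apply one of the two local reductions, with $\varepsilon/2$ in place of $\varepsilon$. Call the result $G(\Phi)$. For a large constant $R$, an approximation of the stated quality separates the two cases. The construction takes time $(|L|\,2^{s^{1/T}})^{O(1)}$.

Apply the same steps to $\Lambda_0$ to obtain $G_0$. Lemma 1 gives $G(\Phi)\equiv_{k+1}G_0$, and (1) gives

$$N_k(G(\Phi))\le\mathrm{orb}_k(G_0)=O\big(\mathrm{orb}_{2kR}(L)\big).\tag{4}$$

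The choice of $R$ depends on $K$. This is not circular, because products consume no pebbles.

(A) Given a 3CNF formula on $m$ variables, let $\mathcal B=[m]$, $\mathcal C=[m]^3$ and $s=T=1$, with the coordinate maps as $\beta_1,\beta_2,\beta_3$. The predicate of a triple is the conjunction of the clauses on its variables. The group $\mathrm{Sym}(m)$ acts on this layout, so (4) is bounded. Take $R=1$ and use the reduction to Ising models. By Theorem 1(A), the MAP value is $1$ exactly when the formula is satisfiable.

(B) The PCP theorem [23] turns a formula of length $m$ into a 3CNF formula with a constant gap and at most $s=m^{C_0}$ variables and clauses. View it as a block instance with one block and one bundle. Then (4) is bounded.

Choose $T\ge8\alpha C_0$. The reduction takes time $2^{O(m^{1/(8\alpha)})}$, so the assumed algorithm would decide 3SAT in time $2^{O(m^{1/8})}$. A formula on $v$ variables without repeated clauses has $m=O(v^3\log v)$, and this contradicts ETH.

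(C) Use Theorem 2. The construction takes polynomial time and has $n\ge m$. By (4), it has $(\log m)^{O(1)}$ colors.

In each case $L$ and $s$, and hence $G_0$, depend only on the input size. □

Any other local reduction from projection games can replace the last step, with the same bound (4).

## 4 An Unconditional Illustration

One might hope that a model with $r$ colors has a nearly tight relaxation at some level depending only on $r$ and the desired accuracy. The construction rules this out without complexity assumptions.

**Theorem 4.** *For all $k\ge2$, $\varepsilon>0$ and $\alpha\ge1$, there are a constant $r$ and weighted Max-Cut instances $G$ with arbitrarily large $n$ such that $N_k(G)\le r$ and*

$$0<\mathrm{MAP}(G)\le(16/17+\varepsilon)\,\mathrm{LP}_\ell(G)\qquad\text{for all }\ell\le(\log n)^\alpha .$$

*For general Ising models the factor can be replaced by $\varepsilon$.*

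*Proof.* Given in Appendix (D). □

## 5 Conclusions

For every fixed $k$, the number of $k$-WL colors controls the size of the $k$-local relaxations, but a small number does not make inference easy. A single $k$-WL equivalence class with boundedly many colors can encode all formulas of a given size. Tractability guarantees for fractional lifting therefore need a further hypothesis on the model.

Our hardness of approximation with a bounded number of colors uses ETH, because the reduction takes subexponential time. We do not know whether it can be strengthened to NP-hardness for Max-Cut, or whether each fixed bound on the colors admits a quasi-polynomial approximation scheme.

## 6 Appendix

### (A) Proof of Lemma 1

For the product, Duplicator plays a separate game in each coordinate. Each of her bijections preserves sides, so their product is a bijection on the vertices of $\Lambda^R$. Equality, adjacency and colors are determined coordinatewise, so she wins. The diagonal action of $\mathrm{Aut}(\Lambda)$ gives the orbit bound.

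For a local reduction, she represents each pebble by two pebbles marking its anchor. When Spoiler lifts a pair, she lifts the two corresponding pairs. Her strategy supplies a bijection $h$ for the first move and, for each choice $w$ in that move, a bijection $h_w$ for the second. She keeps all tags, fixes the empty anchor, and maps other anchors by

$$w\mapsto h(w),\qquad (w,u)\mapsto(h(w),h_w(u)).$$

Since the strategy is winning, $h$ preserves colors, and $h_w$ maps the neighbors of $w$ onto those of $h(w)$, preserving edge colors. So the two games have equally many edges of each color, and her map is a bijection of output vertices. The same argument shows that any two vertices matched in a winning position have equally many incident edges of each color. Hence all the data in Definition 1(B) agree, and she wins.

Every automorphism of $\Lambda$ extends to $G$ by keeping tags. The orbit of a $j$-tuple in $G$ is therefore determined by the shapes of its anchors, the orbit of at most $2j$ game vertices, and the tags. □

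### (B) Proof of Theorem 1

Put $M=\binom D2$. There are $\kappa=(dT+2^d)(D+M)+1$ kinds. The number of constraints of each kind does not depend on the secrets. Every constraint involves a bounded number of distinct variables. There are $O(|L|\,s\,|U|^{T+D})$ variables and constraints, and $s\le\mu^T$. This gives the bounds on labels and running time.

**Completeness.** Given an assignment $x$ of $\Phi$, set

$$F_b(u_1,\dots,u_T)=\sum_{v\in[s]}x_{b,v}\prod_{t=1}^T\langle a^t(v),u_t\rangle .$$

This form is multilinear and takes the value $x_{b,v}$ at $(a^1(v),\dots,a^T(v))$. Define $F^t_{\omega\pi}$ by fixing the first $t$ arguments to the corresponding secrets, and set $y_{\omega\xi}=P_\omega(\xi)$.

In every gadget, $f$ is now linear and $y=f(a)$. Setting $z_{ij}=f$ satisfies (2) and (3). The check for $\omega$ holds exactly when $x$ satisfies constraint $\omega$. We call this the *honest extension* of $x$.

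**Soundness.** A *trial* for a secret $a$ chooses, independently for each $i$, a uniform tuple $(w_{ij})_{j\ne i}$ with sum $a_i$. In a gadget with secret $a$, it selects the $D$ node equations given by these tuples and the $M$ link equations given by the pairs $(w_{ij},w_{ji})$. For $e=\{i,j\}$ put $\delta_e=w_{ij}+w_{ji}$.

Since $D\ge3$, the vectors $w_{ij}$ and $w_{ji}$ are independent and uniform. Thus each selected equation is uniform in its family, and each $\delta_e$ is uniform in $W$. If all the selected equations hold, adding them gives

$$y=\sum_ef(\delta_e).\tag{5}$$

This does not require $f$ to be linear.

Fix an assignment of $\Psi$ that violates weight $\eta$. It violates at most a fraction $\kappa\eta$ of each kind. For each variable $x_{b,v}$ of $\Phi$, draw independent trials for $a^1(v),\dots,a^T(v)$. Denote their vectors by $\delta^1_e,\dots,\delta^T_e$, and put

$$x_{b,v}=\sum_{e_1,\dots,e_T}F_b(\delta^1_{e_1},\dots,\delta^T_{e_T}).$$

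Independently choose a uniform constraint $\omega=(c,l)$. For each position $\pi$, take the trials drawn for $x_{\beta_\pi(c),v(\omega,\pi)}$. Apply the $t$-th trial to the layer-$t$ gadgets of $(\omega,\pi)$ at all the points

$$u=(\delta^{t+1}_{e_{t+1}},\dots,\delta^T_{e_T}).$$

If all the selected equations hold, then (5) and downward induction on $t$ give

$$F^T_{\omega\pi}=\sum_{e_{t+1},\dots,e_T}F^t_{\omega\pi}(\delta^{t+1}_{e_{t+1}},\dots,\delta^T_{e_T})\qquad(t=T,\dots,0).$$

At $t=0$ this says $F^T_{\omega\pi}=x_{\beta_\pi(c),v(\omega,\pi)}$.

Also run one trial in each step-4 gadget of $\omega$. If its equations hold, (5) gives $y_{\omega\xi}=\sum_e\delta_e=P_\omega(\xi)$. If the check for $\omega$ holds as well, then $x$ satisfies constraint $\omega$.

We have used at most $\kappa M^T$ constraints of $\Psi$. Given $\omega$, each point $u$ above is uniform and independent of the $t$-th trial. Hence each constraint used is uniform in its kind. A union bound gives

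$$\mathrm{unsat}(\Phi)\le\Pr[x\text{ violates }\omega]\le\kappa^2M^T\eta .$$

In any labeling of $\Lambda(\Phi)$, the right-hand labels form an assignment of $\Psi$. Every constraint violated by this assignment has an unsatisfied edge. Arities are bounded, so (A) follows.

**Indistinguishability.** Let $\Lambda_0$ be the game obtained by setting every secret to zero. Duplicator uses the identity on table variables, on the variables $y_{\omega\xi}$ and on checks. Every other vertex is private to one gadget. We say that the variables $z_{ij}(w)$, the link equations for pairs $i<j$, and the node equations for $i$ have *home* $i$.

A *shift* for a gadget is a family of vectors $g_{ij}=g_{ji}\in W$. It acts by

$$z_{ij}(w)\mapsto z_{ij}(w+g_{ij}).$$

It maps link equations to link equations, since $w+w'$ is unchanged. It maps the node equations for $i$ onto those of the zero-secret gadget if

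$$\sum_{j\ne i}g_{ij}+a_i=0.\tag{6}$$

In that case it is a bijection on the vertices with home $i$, and this bijection depends only on $(g_{ij})_{j\ne i}$.

Call $g$ *good off $i_0$* if (6) holds for every $i\ne i_0$. The zero shift is good off $1$. The left sides of (6) sum to $a$. So if $g$ is good off $i_0$, adding $a$ to $g_{i_0i_1}$ gives a shift $g'$ that is good off $i_1$.

For each gadget, Duplicator maintains a shift that is good off some $i_0$, where no pebbled vertex has home $i_0$. Pebbles are matched according to these shifts. Together, the shifts define an isomorphism between the two games with the node equations for each $i_0$ deleted. Hence the pebbled correspondence is a partial isomorphism.

After Spoiler lifts a pair, at most $K-1=D-2$ pairs remain. So each gadget has a second unpebbled home $i_1\ne i_0$. Duplicator uses $g'$ on vertices with home $i_0$ and $g$ on the others. This is a bijection.

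If Spoiler selects a vertex with home $i_0$, she replaces $(g,i_0)$ by $(g',i_1)$ in that gadget. The two shifts agree at all previously pebbled homes, so the invariant is kept. Otherwise she changes nothing. Thus $\Lambda(\Phi)\equiv_K\Lambda_0$.

**Orbits.** A vertex of $\Lambda_0$ is specified by:

- a symbol from a bounded set, which includes all the $\mathbb F_2$-data of step 4;
- one block or bundle;
- at most one index $l\in[s]$;
- at most $T+D$ vectors of $U$.

The group $\mathrm{Aut}(L)\times\mathrm{Sym}(s)\times\mathrm{GL}(U)$ acts on the last three items. All secrets are zero, so it preserves (2), (3) and the checks, and it acts by automorphisms.

The group $\mathrm{Sym}(s)$ has at most $j^j$ orbits on $j$-tuples. The $\mathrm{GL}(U)$-orbit of a list of $q$ vectors is determined by its space of linear relations, so there are at most $2^{q^2}$ such orbits. Taking $q\le j(T+D)$ proves (B). □

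### (C) Proof of Theorem 2

We use two published results.

*Low-degree test* [23]. There are constants $\delta_0,c_0>0$ with the following property. Let $|\mathbb F|\ge c_0\Delta^3$ and $f:\mathbb F^N\to\mathbb F$. Assign to each $p,e\in\mathbb F^N$ a univariate polynomial $f_{p,e}$ of degree at most $\Delta$. If $\Pr_{p,e,t}[f_{p,e}(t)\ne f(p+te)]\le\delta\le\delta_0$, then $f$ differs from some polynomial of total degree at most $\Delta$ on at most a fraction $2\delta$ of the points.

*Assignment tester* [24]. For some constant $\rho_0>0$, a circuit can be converted in polynomial time into a 3CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\delta$ from all accepted inputs, every extension violates at least a fraction $\rho_0\delta$ of the clauses.

**Arithmetization.** We use the standard certificate for vanishing on a grid, as in [25]. Put $h=\lceil\log m\rceil$, $\nu=\lceil\log m/\log h\rceil$ and $\Delta=6\nu h$. Let $\mathbb F$ be a prime field of size $q=\Theta(\Delta^3)$, with $q\ge\max(c_0\Delta^3,100\Delta)$. Then $q=(\log m)^{O(1)}$ and $m\le q^\nu=m^{O(1)}$.

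Let $S=\{0,\dots,h-1\}$ and $Z(t)=\prod_{\sigma\in S}(t-\sigma)$. Identify the vertices of $H$ with points of $S^\nu$. Let $E(x,y)$ be the polynomial of individual degree less than $h$ that equals $1$ on edges and $0$ on the rest of $S^{2\nu}$. Define

$$Q_1(a,a',p)=a(a-1)(a-2),\qquad Q_2(a,a',p)=E(p)\big((a-a')^2-1\big)\big((a-a')^2-4\big).$$

A *certificate* is a polynomial map $\Gamma=(A,(Y_{ji})):\mathbb F^{2\nu}\to\mathbb F^{4\nu+1}$ of degree at most $\Delta$ that satisfies, with $p=(x,y)$, the identities

$$A(x,y)=A(x,y'),\qquad Q_j\big(A(x,y),A(y,x),p\big)=\sum_{i=1}^{2\nu}Z(p_i)\,Y_{ji}(p)\quad(j=1,2).\tag{7}$$

Given a certificate, $A$ depends only on $x$. Evaluating (7) on $S^{2\nu}$ shows that $A$ is a proper coloring with colors $0,1,2$.

Conversely, extend a proper coloring by zero to $S^\nu$, and interpolate it by a polynomial $A(x)$ of individual degree less than $h$. The resulting $Q_j$ have degree at most $\Delta$ and vanish on $S^{2\nu}$. Dividing by $Z(p_1),\dots,Z(p_{2\nu})$ leaves remainder zero and gives the $Y_{ji}$.

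**The test.** A purported proof has a *point entry* $\Pi(p)\in\mathbb F^{4\nu+1}$ for each $p\in\mathbb F^{2\nu}$. For each $p_0,e\in\mathbb F^{2\nu}$ it also has a *line entry*, a vector of $4\nu+1$ univariate polynomials of degree at most $\Delta$.

The test picks $p_0,e\in\mathbb F^{2\nu}$, $t\in\mathbb F$ and $y'\in\mathbb F^\nu$ uniformly, and sets $(x,y)=p_0+te$. It reads the line entry for $(p_0,e)$ and the point entries at $(x,y)$, $(y,x)$ and $(x,y')$. It accepts if the line entry takes the value $\Pi(x,y)$ at $t$, and the point entries satisfy (7) at $(x,y,y')$. A certificate yields a proof that is always accepted.

Suppose a proof is rejected with probability at most $\delta=\min(\delta_0,1/20)$. For each $\lambda\in\mathbb F^{4\nu+1}$, the low-degree test gives a polynomial $g_\lambda$ within distance $2\delta$ of $\lambda\cdot\Pi$. The polynomial $g_{\lambda+\lambda'}-g_\lambda-g_{\lambda'}$ vanishes on a fraction at least $1-6\delta>\Delta/q$ of the points, so it is zero by the Schwartz-Zippel lemma. As $\mathbb F$ is prime, it follows that $g_\lambda=\lambda\cdot\Gamma$ for a polynomial map $\Gamma$ of degree at most $\Delta$.

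Wherever $\Pi\ne\Gamma$, a random $\lambda$ detects the difference with probability at least $1/2$. So $\Pi$ is within distance $4\delta$ of $\Gamma$. Each of the three queried points is uniform, and therefore $\Gamma$ satisfies (7) at a uniform $(x,y,y')$ with probability at least $1-13\delta>5\Delta/q$. The identities have degree at most $5\Delta$, so they hold identically. Thus $H$ is 3-colorable.

**The block instance.** Pad all entries to a common polylogarithmic length. Encode them with an efficiently constructible binary linear code of constant rate and constant relative distance $\delta_1$.

For each choice $(p_0,e,t,y')$, a circuit of size $(\log m)^{O(1)}$ checks that four strings encode well-formed entries accepted by the test. The values $t$, $E(p)$ and $Z(p_i)$ are hard-wired. Apply the assignment tester to this circuit.

Create a block for every entry. For every choice of the test, create a bundle and a block of auxiliary variables. The bundle lists each of its five blocks three times, so $d=15$. Each clause is a predicate on these positions that ignores all but three. Choose a common bound $s=(\log m)^{O(1)}$ on the block sizes and clause counts, and fill each bundle by cyclic repetition.

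A 3-coloring gives a satisfying assignment. If there is no 3-coloring, take any assignment and decode each entry block to a nearest encoding of a well-formed entry. More than a fraction $\delta$ of the tests reject the decoded entries. For each such test, the four strings have relative distance at least $\delta_1/8$ from every accepted input. Hence $\mathrm{unsat}(\Phi_H)\ge\delta\rho_0\delta_1/16$.

**Orbits.** The layout does not depend on the edges of $H$. The group $\mathrm{GL}(\nu,\mathbb F)$ acts simultaneously on all $\mathbb F^\nu$-components, fixes $t$, and commutes with the queries. Each block or bundle is described by one of four sorts, at most one scalar and at most five vectors. Counting spaces of linear relations gives $\mathrm{orb}_j(L_m)\le(4q)^jq^{25j^2}$. □

### (D) Proof of Theorem 4

There is a constant $\gamma>0$ such that, for infinitely many $s$, some system of $s$ equations $\lambda_i(x)=b_i$ over $\mathbb F_2$ has the following properties:

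- Each equation involves three of at most $s$ unknowns.
- Any $\gamma s$ or fewer of the forms $\lambda_i$ are linearly independent.
- Every assignment violates at least $\gamma s$ equations.

Sparse expanding systems with random right sides have these properties [26, 11].

View such a system as a block instance $\Phi$ with one block and one bundle. Construct $G=G(\Phi)$ as in Section 3.3, with $T>2\alpha$. Then $N_k(G)$ is bounded and $(\log n)^\alpha=o(\sqrt s)$. For any prescribed $\varepsilon'>0$ we can arrange $0<\mathrm{MAP}(G)\le(16/17+\varepsilon')\tau$ for Max-Cut, or $0<\mathrm{MAP}(G)\le\varepsilon'$ for the Ising reduction.

It remains to find an LP solution of level $\Omega(\sqrt s)$ with value at least $(1-\varepsilon')\tau$, respectively $1-\varepsilon'$. The table entries are dense linear forms, so we need local distributions on arbitrary linear forms. We obtain them by damping long derivations, in the spirit of [27].

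**Local distributions.** Put $\eta=\varepsilon'/R$ and $\rho=1-\eta$. Choose integers $\ell'=\Theta(\sqrt s)$ and $w=\lceil(\ell'+\ln(1/\eta))/\eta\rceil$ with $(\ell'+1)w\le\gamma s$. Then $2^{\ell'}\rho^w\le\eta$.

For $I\subseteq[s]$ write $\lambda_I=\sum_{i\in I}\lambda_i$ and $b_I=\sum_{i\in I}b_i$. Define a function on linear forms by

$$\chi(0)=1,\qquad\chi(\lambda_I)=(-1)^{b_I}\rho^{|I|+1}\ \text{ for }1\le|I|\le w,\qquad\chi=0\ \text{ elsewhere}.$$

It is well defined because $2w\le\gamma s$. For a space $X$ of forms with $\dim X\le\ell'$, give each linear map $\phi:X\to\mathbb F_2$ the mass

$$\Pr\nolimits_X[\phi]=\frac1{|X|}\sum_{\lambda\in X}\chi(\lambda)(-1)^{\phi(\lambda)} .$$

By Fourier inversion, these masses sum to one, give $(-1)^{\phi(\lambda)}$ expectation $\chi(\lambda)$, and are consistent under restriction to subspaces. We must show that they are nonnegative.

Among the forms $\lambda_I\in X$ with $|I|\le w$, choose a basis of their span. Let $\mathcal I$ be the group generated by the corresponding sets under symmetric difference. It has at most $2^{\ell'}$ members, each of size at most $\ell'w$.

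If $|I|\le w$ and $\lambda_I\in X$, then $\lambda_I=\lambda_{I'}$ for some $I'\in\mathcal I$. Since $|I\triangle I'|\le\gamma s$, independence forces $I=I'$. Therefore

$$|X|\,\Pr\nolimits_X[\phi]=\eta+\rho\sum_{I\in\mathcal I,\ |I|\le w}\rho^{|I|}(-1)^{b_I+\phi(\lambda_I)} .$$

The same sum taken over all of $\mathcal I$ is nonnegative. Indeed, $\rho^{|I|}$ is the expectation of $\prod_{i\in I}\zeta_i$ for independent signs $\zeta_i$ of mean $\rho$, and a character has nonnegative sum over a group. The omitted terms have total absolute value at most $2^{\ell'}\rho^w\le\eta$. Hence $\Pr_X[\phi]\ge0$.

**The LP solution.** In the honest extension of Appendix (B), each variable of $\Psi$ is a constant or a linear form in $x$. For a set of at most $\ell'$ variables, evaluate these forms by a random $\phi$ on their span. This gives consistent local distributions.

Equations (2) and (3) are identities among the forms and constants, so they always hold. The check for equation $i$ holds with probability

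$$\Pr[\phi(\lambda_i)=b_i]=\frac{1+\rho^2}2\ge1-\eta .$$

Label each constraint by the values of its variables, using a fixed default label if they violate it. Every edge of $\Lambda(\Phi)^R$ is then satisfied with probability at least $1-R\eta=1-\varepsilon'$.

For Max-Cut, place each vertex by the rule of Section 2.3. For the Ising reduction, select $(e,\sigma)$ when $e$ is satisfied and its left end has label $\sigma$. Then no joined pair is ever selected.

In both cases each vertex of $G$ is a function of boundedly many variables of $\Psi$. We obtain consistent distributions on all sets of $\Omega(\ell')=\Omega(\sqrt s)$ vertices. Their objective is at least $(1-\varepsilon')\tau$ for Max-Cut, and at least $1-\varepsilon'$ for the Ising reduction. Taking $\varepsilon'$ small in terms of $\varepsilon$ completes the proof. □

## References

[1] M. Mladenov, A. Globerson, and K. Kersting. Efficient lifting of MAP LP relaxations using k-locality. In *AISTATS*, 2014.

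[2] M. Mladenov, B. Ahmadi, and K. Kersting. Lifted linear programming. In *AISTATS*, 2012.

[3] H. H. Bui, T. N. Huynh, and S. Riedel. Automorphism groups of graphical models and lifted variational inference. In *UAI*, 2013.

[4] A. Atserias and E. Maneva. Sherali-Adams relaxations and indistinguishability in counting logics. *SIAM J. Comput.*, 42(1), 2013.

[5] M. Niepert and G. Van den Broeck. Tractability through exchangeability: A new perspective on efficient probabilistic inference. In *AAAI*, 2014.

[6] G. Cherlin and E. Hrushovski. *Finite Structures with Few Types*. Princeton University Press, 2003.

[7] P. J. Cameron. 6-transitive graphs. *J. Combin. Theory Ser. B*, 28, 1980.

[8] I. Heinrich, T. Schneider, and P. Schweitzer. Classification of finite highly regular vertex-coloured graphs. arXiv:2012.01058.

[9] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

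[10] Probing the symmetries of strongly regular graphs and a resolution of two conjectures of Babai. arXiv:2612.24914, 2026.

[11] A. Atserias and A. Dawar. Definable inapproximability: New challenges for Duplicator. *J. Logic Comput.*, 29(8), 2019.

[12] U. Feige and S. Jozeph. Universal factor graphs. In *ICALP*, 2012.

[13] P. Austrin, J. Brown-Cohen, and J. Håstad. Optimal inapproximability with universal factor graphs. In *SODA*, 2021.

[14] G. Van den Broeck and A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*, 2013.

[15] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.

[16] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47(3), 1993.

[17] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

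[18] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

[19] L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.*, 129(1), 1996.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[21] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

[22] L. Trevisan, G. B. Sorkin, M. Sudan, and D. P. Williamson. Gadgets, approximation, and linear programming. *SIAM J. Comput.*, 29(6), 2000.

[23] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[24] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[25] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[26] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

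[27] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali-Adams relaxations. In *STOC*, 2009.
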